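\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Av}{\operatorname{Av}_N}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dk}{d_{\mathrm{K}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\numberwithin{equation}{section}

\begin{document}

\title[The Weibull Barrier to Benford's Law]{The Weibull Barrier to Benford's Law for Extremes and Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Weibull distributions are close to Benford's law, with a deviation given by an explicit series. We show that this deviation is a universal lower bound. Consider the minimum of $n$ independent copies of any positive random variable $X$ with $\Prob(X\le x)\le x^{\gamma+o(1)}$ as $x\to0$. On logarithmic average over $n$, the minimum is at least as far from Benford's law as the Weibull distribution of shape $\gamma$. This holds in total variation, and for every convex function of the digit probabilities averaged over the unit of measurement. Sums of positive variables with tail exponent at least $\gamma$, where $\gamma\le 1$, obey the same bound. For an arbitrary real random walk with tail exponent at least $\gamma$, where $\gamma\le2$, the averaged total variation distance in base $B$ is at least $c_B\gamma^7e^{-\pi^2/(\gamma\log B)}$, and the constant $\pi^2$ is sharp. The proofs use sign changes and rational approximation.
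\end{abstract}

\maketitle

\section{Introduction to Benford's Law for Extremes and Sums}

Fix a base $B>1$. A nonzero real number $y$ has a unique representation $|y|=sB^k$ with $k\in\Z$ and $s\in[1,B)$, and $s$ is its significand. A random variable follows Benford's law if
\begin{equation}
\Prob(\text{significand}\le s)\ =\ \log_B s \qquad (1\le s<B).
\end{equation}
In base $10$ this gives the leading digit $1$ a probability of about $0.301$. The law goes back to Newcomb \cite{Ne} and Benford \cite{Ben}, and is now a standard tool for screening data. The book \cite{BH2} gives its history and theory.

Anyone who applies a Benford test needs to know how closely honest data can be expected to follow the law, and this depends on how the data arise. For products of many independent, identically distributed factors with a density, the deviation tends to zero \cite{BH2}. Two other mechanisms are just as common. A system that fails with its weakest component has a lifetime which is a \emph{minimum}, and an accumulated loss or waiting time is a \emph{sum}. These can be very close to Benford. For instance, a minimum of independent copies of a Weibull variable is again Weibull, and Cuff, Lewis and Miller \cite{CLM} give a series for its deviation which is exponentially small in the reciprocal of the shape parameter $\gamma$.

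Can some other distribution of the components do better? There is a great deal of freedom. The distribution may be chosen differently in each decade, so that the errors of one decade offset those of the next, and only an exponentially small quantity has to be removed.

Our main result is that, for minima with a given tail exponent, no part of the averaged deviation can be removed: the Weibull distribution is exactly optimal (Theorem \ref{thm:main}). The same exponential barrier holds for sums, even when the summands have both signs (Theorems \ref{thm:positive} and \ref{thm:walk}). We discuss earlier work in \S\ref{sec:earlier}, set up notation in \S\ref{sec:prelim} and state the results in \S\ref{sec:results}. The theorems on minima are proved in \S\ref{sec:proof}, and those on sums in Appendix \ref{sec:sums}.

\section{Deviations from Benford's Law}\label{sec:earlier}

Feller suggested that a widely spread distribution should be nearly Benford. This is false in general \cite{BH1}, and so the deviation has usually been studied one family at a time. Leemis, Schmeiser and Evans \cite{LSE} examined survival distributions numerically. Among them is the Weibull variable $W_\gamma$, defined by
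\begin{equation}
\Prob(W_\gamma>x)\ =\ \exp(-x^\gamma)\qquad(x\ge0).
\end{equation}
(A scale parameter would not affect any distance that we use.) The exponential case $\gamma=1$ was analyzed in \cite{EL,MN}. D\"umbgen and Leuenberger \cite{DL} proved upper bounds for general $\gamma$, and the exact Fourier series is in \cite{CLM}. Lower bounds are less common; Berger and Twelves \cite{BT} found the sharp one for uniform distributions.

For sums, Schatte \cite{Sc1,Sc2} studied the failure of the significand distributions to converge, and the summation methods which restore convergence. Berger and Hill \cite[Theorem 8.30]{BH2} prove that random walks with finite variance are never Benford in the limit. When normalized sums or minima have a limit law, one can compute the deviation of that law. Our results assume only a one-sided bound on the tail, so there need not be any limit law, and they are uniform over all distributions satisfying that bound.

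The tools come from approximation theory. Kernels which do not increase the number of sign changes on a circle were studied by Mairhuber, Schoenberg and Williamson \cite{MSW}. The optimality of equally spaced knots for such kernels is a classical theme in the theory of widths and quadrature; see Pinkus \cite{Pi}, Nguyen \cite{Ng} and, for nonsymmetric splines and rearrangement invariant classes, Babenko \cite{Ba}. Lemma \ref{lem:signs} and Proposition \ref{prop:arcs} belong to that theory. We claim no novelty for them, but prove them in the form we need. The phase plane step in the proof is borrowed from the study of rotating waves \cite{AF}, and the periodization in the proof of Theorem \ref{thm:local} follows Cavaretta \cite{Ca}. For signed sums, counting sign changes is no longer enough. There we adapt the integral estimate behind Newman's lower bound for rational approximation of $|x|$ \cite{New}.

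\section{Mathematical Preliminaries}\label{sec:prelim}

Throughout, $L=\log B$, and $\xi$ is a standard exponential variable independent of everything else. We use the following definitions.

\begin{enumerate}
\item For a real random variable $Y$, let $\nu_Y$ be the measure on the circle $\R/\Z$ given by
\[ \nu_Y(A)\ =\ \Prob(Y\ne0,\ \log_B|Y| \bmod 1\in A). \]
Then $Y$ is Benford exactly when $\nu_Y$ is Lebesgue measure, which we denote by $\Leb$. We write $f_Y$ for the density of $\nu_Y$, if it has one.

\item The total variation distance $\dtv(Y)$ is the supremum of $|\nu_Y(A)-\Leb(A)|$ over Borel sets $A$. The Kuiper distance $\dk(Y)$ is the supremum over arcs; it is the scale invariant form of the Kolmogorov--Smirnov distance. The supremum over half circles $[a,a+\frac12)$ is denoted $\Delta(Y)$. Thus $\Delta\le\dk\le\dtv\le1$. We also put $\chi^2(Y)=\int_0^1(f_Y-1)^2$, with the value $\infty$ if there is no density.

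\item For $0<p<1$ and a continuous convex function $\Phi$ on $[0,1]$, let
\begin{equation}
D_{\Phi,p}(Y)\ =\ \int_0^1\Phi\big(\nu_Y([a,a+p))\big)\,da.
\end{equation}
For example, if $B=10$, $p=\log_{10}2$ and $\Phi(x)=|x-p|$, this is the error in the probability of the leading digit $1$, averaged over the unit of measurement.

\item The logarithmic average of a sequence $(a_n)$ is
\[ \Av a_n\ =\ \frac1{\log N}\sum_{n=1}^N\frac{a_n}{n}. \]

\item A random variable $X$ has \emph{tail exponent at least} $\gamma$ if $\Prob(|X|>x)\le x^{-\gamma+o(1)}$ as $x\to\infty$. This holds whenever $\E|X|^\gamma<\infty$.
\end{enumerate}

The quantities in (2) and (3) are unchanged when $Y$ is multiplied by a nonzero constant. If $Y\neq0$ almost surely, they are also unchanged when $Y$ is replaced by $1/Y$. By Jensen's inequality, multiplying $Y$ by an independent positive variable cannot increase $D_{\Phi,p}$.

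The variable $U=\log\xi$ has density
\[ K(u)\ =\ \exp(u-e^u), \]
so $(K*h)(s)=\E\,h(s-U)$. For $P>0$, the variable $U/P \bmod 1$ has density
\begin{equation}\label{eq:w}
w_P(z)\ =\ P\sum_{k\in\Z}K(P(z+k))\ =\ \sum_{k\in\Z}\Gamma\Big(1+\frac{2\pi ik}{P}\Big)e^{-2\pi ikz},
\end{equation}
which is jointly continuous in $P$ and $z$. Since $W_\gamma$ has the law of $\xi^{1/\gamma}$, we have $f_{W_\gamma}=w_{\gamma L}$, and \eqref{eq:w} is the Poisson summation formula of \cite{CLM}. From $|\Gamma(1+ix)|^2=\pi x/\sinh\pi x$ we get
\begin{equation}\label{eq:size}
\dtv(W_\gamma)\ \sim\ \frac{4}{\sqrt{\gamma L}}\,e^{-\pi^2/(\gamma L)}\qquad(\gamma\to0).
\end{equation}

For signed sums we also need a standard bound on the concentration function of an infinitely divisible law, due to Le Cam and Esseen; see \cite[Chapter III]{Pe}. The following special case suffices.

\begin{thm}[Concentration inequality]\label{thm:conc}
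Let $Y$ be the sum of a Poisson number, with mean $t$, of independent copies of $X$. There is an absolute constant $C$ such that, for all $x>0$,
\[ \Prob(|Y|\le x)\ \le\ C\big(t\,\E\min(1,X^2/x^2)\big)^{-1/2}. \]
\end{thm}

\section{Main Results}\label{sec:results}

Let $X_1,X_2,\dots$ be independent copies of $X$, and write
\[ M_n=\min(X_1,\dots,X_n),\qquad S_n=X_1+\dots+X_n,\qquad F(x)=\Prob(X\le x). \]

\begin{thm}\label{thm:main}
Let $\gamma>0$, and let $X$ be any positive random variable with $F(x)\le x^{\gamma+o(1)}$ as $x\to0$. Then for every $p\in(0,1)$ and every continuous convex $\Phi$ on $[0,1]$,
\begin{equation}\label{eq:main}
\liminf_{N\to\infty}\ \Av D_{\Phi,p}(M_n)\ \ge\ D_{\Phi,p}(W_\gamma).
\end{equation}
Equality holds for $X=W_\gamma$, and more generally whenever $F$ is regularly varying at $0$ with index $\gamma$.
\end{thm}

One distribution is thus optimal for all $\Phi$, all $p$ and all bases at once. The theorem averages the distances, and not the distributions as in \cite{Sc2}. It therefore says that the deviation is present at many individual sample sizes.

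\begin{cor}\label{cor:main}
Under the hypotheses of Theorem \ref{thm:main},
\[ \liminf_{N\to\infty}\Av\dtv(M_n)\ \ge\ \dtv(W_\gamma),\qquad \limsup_{n\to\infty}\dk(M_n)\ \ge\ \dk(W_\gamma). \]
If $X$ has a density, then for every continuous convex $\Psi$ on $[0,\infty)$,
\begin{equation}\label{eq:psi}
\liminf_{N\to\infty}\Av\int_0^1\Psi(f_{M_n}(z))\,dz\ \ge\ \int_0^1\Psi(w_{\gamma L}(z))\,dz.
\end{equation}
\end{cor}

Inequality \eqref{eq:psi} covers relative entropy, $\chi^2$ and the squared Hellinger distance. In particular, the $L_1$ and $L_2$ curves plotted in \cite{CLM} are lower envelopes for the whole class. As an example, if the components have a density which is bounded near $0$, then in base $10$ the averaged total variation distance is asymptotically at least $\dtv(W_1)\approx0.036$. Passing to reciprocals, we obtain the same results for maxima of positive variables with tail exponent at least $\gamma$.

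The Weibull deviation is forced even if $F$ grows like $x^\gamma$ only across an arbitrarily sparse sequence of half decades.

\begin{thm}\label{thm:local}
Let $\gamma>0$, and let $X$ be positive with $F(x)>0$ for all $x>0$. If
\[ \limsup_{x\to0}\frac{F(\sqrt B\,x)}{F(x)}\ \ge\ B^{\gamma/2}, \]
then $\limsup_{n\to\infty}\Delta(M_n)\ge\Delta(W_\gamma)$.
\end{thm}

Both inequalities are equalities when $X=W_\gamma$. We turn to sums. For $0<\gamma<1$, let $Z_\gamma$ be the positive stable variable with $\E e^{-xZ_\gamma}=e^{-x^\gamma}$. It has tail exponent at least $\gamma$, and a sum of independent copies of $Z_\gamma$ has the law of a multiple of $Z_\gamma$.

\begin{thm}\label{thm:positive}
Let $0<\gamma\le1$, and let $X$ be positive with tail exponent at least $\gamma$. Then \eqref{eq:main} and the conclusions of Corollary \ref{cor:main} hold with $S_n$ in place of $M_n$. If $\gamma<1$ and $\beta=2\pi^2/L$, then also
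\begin{equation}\label{eq:stable}
\liminf_{N\to\infty}\Av\chi^2(S_n)\ \ge\ \frac{\chi^2(Z_\gamma)}{1+\kappa},\qquad \kappa=\frac1{(1-e^{-2\beta})(e^{\beta(1/\gamma-1)}-1)}.
\end{equation}
\end{thm}

For $B=10$ and $\gamma\le1/2$ we have $\kappa<0.0002$. In that range no positive summands in the class improve on the stable law by more than $0.02\%$ in averaged $\chi^2$. Our last result allows summands of both signs, with no symmetry or centering assumption.

\begin{thm}\label{thm:walk}
There is a constant $c_B>0$, depending only on $B$, with the following property. If $0<\gamma\le2$ and $X$ is any real random variable with tail exponent at least $\gamma$, then
\begin{equation}\label{eq:walk}
\liminf_{N\to\infty}\ \sqrt{\Av\dtv(S_n)\cdot\Av\dk(S_n)}\ \ge\ c_B\,\gamma^7e^{-\pi^2/(\gamma\log B)}.
\end{equation}
Moreover, taking the infimum over all such $X$,
\begin{equation}\label{eq:rate}
\inf_X\ \liminf_{N\to\infty}\Av\dtv(S_n)\ =\ \exp\Big(-\frac{\pi^2}{\gamma\log B}+O_B\Big(\log\frac1\gamma\Big)\Big)\qquad(\gamma\to0).
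\end{equation}
\end{thm}

Comparison with \eqref{eq:size} shows that the best random walk has the same exponential rate as the Weibull distribution. For sums we do not determine the exact minimum, and the power $\gamma^7$ has not been optimized. For signed sums and the Kuiper distance alone, \eqref{eq:walk} gives the square of its right side as a lower bound; we do not claim that this is sharp.

\section{Proof of Main Result}\label{sec:proof}

As a function of $\log n$, a digit probability of $M_n$ is the convolution of $K$ with the indicator of a union of intervals. The tail bound limits the number of these intervals, and for the Weibull distribution they are equal and equally spaced. We first show that this arrangement is the best one.

\subsection{Sign changes}
Let $h$ be real, bounded, $T$-periodic and piecewise continuous. Let $\cS(h)$ be its number of sign changes around the circle $\R/T\Z$, ignoring zeros and values at discontinuities. Let $\cZ(h)$ be its number of distinct zeros on the circle.

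The function $K*h$ is real analytic, because $K$ extends holomorphically to $|\Im u|<\pi/2$ with locally uniform integrable bounds. The Fourier multipliers of $K$ are values of $\Gamma$ and never vanish. Hence $K*h$ is constant only if $h$ is constant almost everywhere.

\begin{lem}\label{lem:signs}
If $g=K*h$ is not identically zero, then $\cS(g)\le\cZ(g)\le\cS(h)$. If $g$ also has a multiple zero, then $\cZ(g)<\cS(h)$. The same holds for the kernel $\check K(u)=K(-u)$.
\end{lem}

\begin{proof}
For an integer $r\ge1$, let $\xi_r$ be a gamma variable of shape $r$. The density of $\log\xi_r$ is $K_r(u)=\exp(ru-e^u)/(r-1)!$. Put $g_r=K_r*h$. Like $g=g_1$, it is analytic and not identically zero.

We first show that $\cS(g_r)\le\cS(h)$. Let $V_1,V_2,\dots$ be independent and uniform on $(0,1)$. Convolving $h$ with the density of $(\log V_j)/j$ gives the continuous function
\[ \tilde h(s)\ =\ je^{js}\int_s^\infty e^{-jx}h(x)\,dx. \]
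If $\tilde h(s)\ne0$ and $s'$ is the next zero of $\tilde h$, then $h$ has the sign of $\tilde h(s)$ at some continuity point in $(s,s')$. So $\cS(\tilde h)\le\cS(h)$. Now $\xi_r$ has the law of $\xi_m\prod_{j=r}^{m-1}V_j^{1/j}$, with independent factors, and $\xi_m/m\to1$ in probability. Thus $\log m+\sum_{j=r}^{m-1}(\log V_j)/j$ converges in law to $\log\xi_r$. It follows that $g_r$ is a pointwise limit of continuous functions with at most $\cS(h)$ sign changes, and so $\cS(g_r)\le\cS(h)$.

Next, $K_{r+1}=K_r-K_r'/r$, so that
\[ g_{r+1}(s)\ =\ -\tfrac1r\,e^{rs}\big(e^{-rs}g_r(s)\big)'. \]
Therefore $g_{r+1}$ changes sign strictly between any two consecutive zeros of $g_r$, and it vanishes at each multiple zero of $g_r$. We get $\cZ(g_1)\le\cS(g_2)\le\cS(h)$. If $g_1$ has a multiple zero, then $\cZ(g_1)+1\le\cZ(g_2)\le\cS(g_3)\le\cS(h)$. Reflection gives the statement for $\check K$.
\end{proof}

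\subsection{Equally spaced arcs}
A continuous convex function on $[0,1]$ is a uniform limit of polynomials with $\Phi''>0$: add a small multiple of $x^2$ to a Bernstein polynomial. So it suffices to prove \eqref{eq:main} for such a polynomial $\Phi$, which we now fix. For $P>0$ and $0\le p\le1$ put
\[ I(P,p)\ =\ \int_0^1\Phi\Big(\int_z^{z+p}w_P\Big)\,dz. \]
Then $I(\gamma L,p)=D_{\Phi,p}(W_\gamma)$. Also, $I(P,p)$ is the mean value of $\Phi(K*1_A)$ for the set $A=[0,pP]+P\Z$. Differentiating in $p$, substituting $z-p$ for $z$, and differentiating again gives
\begin{equation}\label{eq:convex}
\frac{\partial^2I}{\partial p^2}\ =\ \int_0^1\Phi''\Big(\int_{z-p}^zw_P\Big)\,w_P(z-p)\,w_P(z)\,dz\ \ge\ 0.
\end{equation}

\begin{prop}\label{prop:arcs}
Let $A\subset\R/T\Z$ be a union of at most $n$ arcs, of total length $pT$. Then
\[ \frac1T\int_0^T\Phi\big((K*1_A)(s)\big)\,ds\ \ge\ I(T/n,p). \]
\end{prop}

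\begin{proof}
The cases $p=0,1$ are trivial, so let $0<p<1$. The admissible indicators form a compact subset of $L^1$, so we may take $A$ to be a minimizer. Write it as a union of $m\le n$ disjoint closed arcs of positive length. Put
\[ u=K*1_A,\qquad G=\check K*\Phi'(u). \]
Neither function is constant. If $A'$ differs from $A$ on a set of measure $\eta$, then
\begin{equation}\label{eq:variation}
\int_0^T\big(\Phi(K*1_{A'})-\Phi(u)\big)\ =\ \int_0^T(1_{A'}-1_A)\,G+O(\eta^2).
\end{equation}

\emph{Step 1: $A$ is a level set of $G$, and $m=n$.} We may lengthen $A$ at any endpoint and shorten it at any other. By \eqref{eq:variation}, $G$ takes a common value $c$ at all $2m$ endpoints. Since $G$ is an average of values of $\Phi'$, we have $c=\Phi'(c_0)$ for some $c_0\in[0,1]$. As $\Phi'$ is strictly increasing, Lemma \ref{lem:signs} gives
\[ 2m\ \le\ \cZ(G-c)\ \le\ \cS(\Phi'(u)-c)\ =\ \cS(u-c_0)\ \le\ \cS(1_A-c_0)\ \le\ 2m. \]
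So the zeros of $G-c$ are exactly the endpoints, and they are simple. Moreover,
\[ \int_0^T(1_A-p)(G-c)\ =\ \int_0^T(u-p)\big(\Phi'(u)-\Phi'(p)\big)\ >\ 0. \]
This fixes the sign, and $A=\{G\ge c\}$. If $m<n$, we could add a short arc where $G<c$ and remove the same length at an endpoint. By \eqref{eq:variation} this would lower the integral. Hence $m=n$.

\emph{Step 2: if $G(x)=G(x')$ and $G'(x)=G'(x')$, then $x'-x$ is a period of $G$.} Let $\delta=x'-x$, and suppose that $g=G(\cdot+\delta)-G$ is not identically zero. It has a multiple zero at $x$, so Lemma \ref{lem:signs} gives
\[ \cS(g)\ <\ \cS\big(\Phi'(u(\cdot+\delta))-\Phi'(u)\big)\ =\ \cS\big(u(\cdot+\delta)-u\big)\ \le\ \cS\big(1_A(\cdot+\delta)-1_A\big). \]
By Step 1, the function $1_A(\cdot+\delta)-1_A$ has the sign of $g$ wherever it is nonzero. The right side is therefore at most $\cS(g)$, a contradiction.

\emph{Step 3: the arcs are equal and equally spaced.} Lift the arcs to $\R$ and list them in order as $[a_i,b_i]$, $i\in\Z$. Then $G'(a_i)>0>G'(b_i)$. Suppose that $G'(a_i)<G'(a_j)$. Consider the two planar paths traced by $(G,G')$ over $[a_i,b_i]$ and over $[a_j,b_j]$. They are disjoint, since by Step 2 a common point would give a period carrying one arc onto the other, and then $G'(a_i)=G'(a_j)$.

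Both paths lie in the half plane where the first coordinate is at least $c$, and their endpoints lie on its boundary. The endpoints of two such disjoint paths cannot interlace, so $G'(b_j)<G'(b_i)$. The same argument in the opposite half plane, applied to $[b_i,a_{i+1}]$ and $[b_j,a_{j+1}]$, gives $G'(a_{i+1})<G'(a_{j+1})$.

Consequently, if $G'(a_0)\ne G'(a_1)$, then the periodic sequence $G'(a_i)$, $i\geq 0$, is strictly monotone, which is impossible. So $G'(a_0)=G'(a_1)$. By Step 2, $a_1-a_0$ is a period of $G$, and hence of $A$. Thus $A$ is a translate of $[0,pP]+P\Z$ with $P=T/n$.
\end{proof}

\subsection{Minima}
Let $H=-\log(1-F)$ be the cumulative hazard, and put
\[ Q(u)=\inf\{x:H(x)\ge u\}\quad(u>0),\qquad q(s)=-\log_BQ(e^{-s})\quad(s\in\R). \]
The function $q$ is finite and nondecreasing. Since $X$ has the law of $Q(\xi)$, the minimum $M_n$ has the law of $Q(\xi/n)$, and $\log_B(1/M_n)$ has the law of $q(\log n-U)$. Therefore
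\begin{equation}\label{eq:rep}
\nu_{1/M_n}([a,a+p))\ =\ (K*1_{A_a})(\log n),\qquad A_a=q^{-1}\big([a,a+p)+\Z\big).
\end{equation}
The function $K*1_{A_a}$ is Lipschitz with constant $\|K'\|_1$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\varphi(s)=\int_0^1\Phi((K*1_{A_a})(s))\,da$. This function is bounded and Lipschitz, and $\varphi(\log n)=D_{\Phi,p}(M_n)$. So, with $T=\log N$,
\[ \Av D_{\Phi,p}(M_n)\ =\ \frac1T\int_0^T\varphi(s)\,ds+O(1/T). \]

Since $F(Q(u))\ge1-e^{-u}$, the hypothesis on $F$ gives $\limsup_{T\to\infty}q(T)/T\le1/(\gamma L)$. Hence the integers
\[ n_T\ =\ \big\lceil\max\big(q(T)-q(0)+2,\ T/(\gamma L)\big)\big\rceil \]
satisfy $T/n_T\to\gamma L$. Because $q$ is monotone, $A_a\cap[0,T)$ is a union of at most $n_T$ intervals. Let $p_aT$ be its length. By Fubini's theorem, $\int_0^1p_a\,da=p$.

Let $\tilde A_a$ be the $T$-periodic extension of $A_a\cap[0,T)$. Then
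\[ \int_0^T\big|K*1_{A_a}-K*1_{\tilde A_a}\big|\ \le\ \int_0^T\Prob\big(s-U\notin[0,T)\big)\,ds\ \le\ \E|U|. \]
We apply Proposition \ref{prop:arcs} to each $\tilde A_a$, and then use \eqref{eq:convex} and Jensen's inequality:
\[ \frac1T\int_0^T\varphi\ \ge\ \int_0^1I(T/n_T,p_a)\,da-O(1/T)\ \ge\ I(T/n_T,p)-O(1/T). \]
The right side tends to $I(\gamma L,p)=D_{\Phi,p}(W_\gamma)$, which proves \eqref{eq:main}.

If $F$ is regularly varying at $0$ with index $\gamma$, then $Q$ is regularly varying with index $1/\gamma$, and $Q(\xi/n)/Q(1/n)\to\xi^{1/\gamma}$. By scale invariance and dominated convergence, $D_{\Phi,p}(M_n)\to D_{\Phi,p}(W_\gamma)$ for every continuous $\Phi$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Take $\Phi(x)=\Psi(x/p)$. Jensen's inequality gives $\int\Psi(f_Y)\ge D_{\Phi,p}(Y)$. As $w_{\gamma L}$ is continuous, $D_{\Phi,p}(W_\gamma)\to\int\Psi(w_{\gamma L})$ when $p\to0$. This proves \eqref{eq:psi}. For $\Psi(x)=|x-1|/2$ we have $\dtv(Y)\ge D_{\Phi,p}(Y)$ even when there is no density, and the first claim follows in the same way.

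Finally, let $0<\delta<\dk(W_\gamma)$ and $\Phi(x)=\max(|x-p|-\delta,0)$. For a suitable $p$ we have $D_{\Phi,p}(W_\gamma)>0$. By \eqref{eq:main}, $D_{\Phi,p}(M_n)>0$ for infinitely many $n$, and $\dk(M_n)>\delta$ for each of them.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Suppose the conclusion fails. By continuity there are $0<\gamma'<\gamma$ and $\delta$ with
\[ \limsup_{n\to\infty}\Delta(M_n)<\delta<\Delta(W_{\gamma'}). \]
Put $P=\gamma'L$. Choose an integer $m\ge1$ so large that $R=mP$ satisfies $\delta+\E|U|/R<\Delta(W_{\gamma'})$.

Since $H(x)\sim F(x)$ at $0$, there are arbitrarily small $x$ with $H(\sqrt Bx)/H(x)>e^{P/2}$. For such an $x$, put $s_0=-\log H(\sqrt Bx)$ and $a=-\log_B(\sqrt Bx)$. With $p=1/2$, the set $A_a$ of \eqref{eq:rep} contains $[s_0,s_0+P/2]$. Let $h(s)=1_{A_a}(s_0+s)-1/2$. We have $s_0\to\infty$ as $x\to0$, and the gaps between the numbers $\log n$ tend to zero. So for small enough $x$, \eqref{eq:rep} gives $|K*h|\le\delta$ on $[-R,R]$.

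Let $\omega$ be the $2R$-periodic function which equals $1$ on $[-R/2,R/2]$, vanishes at $\pm R$ and is linear in between. Let $\tilde h$ be the $2R$-periodic extension of $\omega h$ from $[-R,R]$. For $|s|\le R$ and all $u$,
\[ |\tilde h(s-u)-\omega(s)h(s-u)|\ \le\ |u|/R. \]
Indeed, $|h|=1/2$ and $\omega$ has Lipschitz constant $2/R$; and if $|s-u|>R$, then a zero of $\omega$ lies between $s$ and $s-u$. Hence $|K*\tilde h|\le\delta+\E|U|/R<\Delta(W_{\gamma'})$ everywhere.

Let $h_0$ be the $P$-periodic function equal to $1/2$ on $[0,P/2)$ and to $-1/2$ on $[P/2,P)$. Then $K*h_0$ takes the values $\pm\Delta(W_{\gamma'})$ alternately, at spacing $P/2$. So $K*(h_0-\tilde h)$ has at least $4m$ sign changes on $\R/2R\Z$. But $h_0-\tilde h$ never has the sign opposite to $h_0$, and it vanishes on one of the $4m$ steps of $h_0$. It has at most $4m-2$ sign changes, contradicting Lemma \ref{lem:signs}.
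\end{proof}

\appendix

\section{Proofs of the Bounds for Sums}\label{sec:sums}

\subsection{Positive summands}
Dividing an exponential variable by a positive sum turns the sum into a minimum.

\begin{proof}[Proof of Theorem \ref{thm:positive}]
For $x>0$,
\[ \Prob(\xi/S_n>x)\ =\ (\E e^{-xX})^n\ =\ \Prob(\xi/X>x)^n. \]
So $\xi/S_n$ has the law of the minimum of $n$ independent copies of $\xi/X$. The variable $\xi/X$ has a density, and for every $0<\gamma'<\gamma$,
\[ \Prob(\xi/X\le x)\ \le\ \E\min(1,xX)\ \le\ x^{\gamma'}\,\E X^{\gamma'},\qquad \E X^{\gamma'}<\infty. \]
Thus Theorem \ref{thm:main} applies to it. Since $D_{\Phi,p}(S_n)\ge D_{\Phi,p}(\xi/S_n)$, we get \eqref{eq:main} for $S_n$. The proof of Corollary \ref{cor:main} used nothing else.

Put $\tau=2\pi/L$. In absolute value, the $k$th Fourier coefficient of $\nu_{\xi/Y}$ is $|\Gamma(1+ik\tau)|$ times that of $\nu_Y$, and this factor decreases with $|k|$. Parseval's identity and \eqref{eq:psi} give
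\begin{equation}\label{eq:first}
\liminf_{N\to\infty}\Av\chi^2(S_n)\ \ge\ \frac{\chi^2(W_\gamma)}{|\Gamma(1+i\tau)|^2}\ \ge\ \frac{2|\Gamma(1+i\tau/\gamma)|^2}{|\Gamma(1+i\tau)|^2}\ =\ \frac2\gamma\,\frac{\sinh\beta}{\sinh(\beta/\gamma)}.
\end{equation}
It is classical, and immediate from the definition of $Z_\gamma$, that $\xi/Z_\gamma$ has the law of $W_\gamma$. Hence
\begin{equation}\label{eq:chistable}
\chi^2(Z_\gamma)\ =\ \frac2\gamma\sum_{k\ge1}\frac{\sinh k\beta}{\sinh(k\beta/\gamma)}\ \le\ (1+\kappa)\,\frac2\gamma\,\frac{\sinh\beta}{\sinh(\beta/\gamma)},
\end{equation}
where for $k\ge2$ we used $e^{(k-1)x}\le\sinh kx/\sinh x\le e^{(k-1)x}/(1-e^{-2x})$. Together, \eqref{eq:first} and \eqref{eq:chistable} give \eqref{eq:stable}.
\end{proof}

\subsection{Arbitrary summands}
From now on $c$ and $C$ are positive constants which depend only on $B$ and may change from line to line. We write
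\[ \varepsilon(Y)=\sqrt{\dtv(Y)\,\dk(Y)},\qquad \phi(x)=\cos x-\cos(\sqrt B\,x), \]
and note that $\dk(Y)\le\varepsilon(Y)$. The first lemma shows that if $Y$ is nearly Benford, then a short sum of values of its characteristic function is nearly $1/2$. The second shows that a short exponential sum cannot stay too close to $1/2$.

\begin{lem}\label{lem:cos}
Let $m_0\ge1$ and $J>2m_0$ be integers. Suppose that $B^{m_0-J}\le|Y|<B^{-m_0}$ with probability at least $1-\delta$. Then
\[ \int_0^1\Big|\sum_{j=0}^{J-1}\E\,\phi(B^{j+v}Y)-\frac12\Big|\,dv\ \le\ CJ\big(\varepsilon(Y)+\delta+B^{-m_0/2}\big). \]
\end{lem}

\begin{proof}
Write $\nu=\nu_Y$ and $\varepsilon=\varepsilon(Y)$. For a finite signed measure $\sigma$ on $[0,1)$ and $m\in\Z$, put
\[ (\mathcal T_m\sigma)(v)\ =\ \int\phi(B^{m+v+z})\,d\sigma(z)\qquad(0\le v\le1). \]
Let $\rho$ be the image of $\sigma$ under $z\mapsto B^z$, let $\hat\rho(\lambda)=\int e^{i\lambda x}d\rho(x)$, and let $\Lambda=B^m$. Only frequencies $\lambda\in[\Lambda,B^{3/2}\Lambda]$ occur in $\mathcal T_m\sigma$, so
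\begin{align*}
\|\mathcal T_m\sigma\|_2^2\ &\le\ \frac C\Lambda\int_\R|\hat\rho(\lambda)|^2e^{-\lambda^2/(4\Lambda^2)}d\lambda\ =\ C\iint e^{-\Lambda^2(x-x')^2}d\rho(x)\,d\rho(x')\\
&\le\ C\,\|\sigma\|\ \sup_x\Big|\int e^{-\Lambda^2(x-B^z)^2}d\sigma(z)\Big|,
\end{align*}
where $\|\sigma\|$ is the total mass of $|\sigma|$. As a function of $z$, the last integrand takes values in $[0,1]$, its superlevel sets are intervals, and its Lebesgue integral is at most $CB^{-m}$. Its integral against $\nu-\Leb$ is therefore at most $\dk(Y)$ in absolute value. Since $\|\nu-\Leb\|\le2\dtv(Y)$, we obtain
\begin{equation}\label{eq:T1}
\|\mathcal T_m(\nu-\Leb)\|_2\ \le\ C\varepsilon.
\end{equation}

Now let $0\le\sigma\le\nu$, and split $\sigma$ into $\min(\sigma,\Leb)$ and $(\sigma-\Leb)_+$. For the first part the bound above on the squared norm is at most $CB^{-m}$. The second part has mass at most $\dtv(Y)$ and is dominated by $\nu$, so for it the bound is at most $C\dtv(Y)(B^{-m}+\dk(Y))$. Thus
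\begin{equation}\label{eq:T2}
\|\mathcal T_m\sigma\|_2\ \le\ C(B^{-m/2}+\varepsilon)\qquad(0\le\sigma\le\nu).
\end{equation}

Discard the event that $|Y|$ is outside the stated range, at a cost of at most $2J\delta$. On the remaining event write $|Y|=B^{i+z}$, with $z\in[0,1)$ and $m_0-J\le i\le-m_0-1$. Grouping terms by $m=i+j$ turns the sum over $j$ into $\sum_{|m|<J}\mathcal T_m\sigma_m$. Here $\sigma_m$ is the law of $z$ restricted to the further event $0\le m-i<J$, so $0\le\sigma_m\le\nu$.

For $m\ge m_0$ we use \eqref{eq:T2}. For $m\le-m_0$ we use $|\phi(x)|\le Cx^2$. For $|m|<m_0$ the further restriction is vacuous, so $\|\nu-\sigma_m\|\le\delta$, and by \eqref{eq:T1} we may replace $\sigma_m$ by $\Leb$ with an error of at most $C(\varepsilon+\delta)$. Finally, with $x_1=B^{v-m_0+1}$ and $x_2=B^{v+m_0}$,
\[ \sum_{|m|<m_0}(\mathcal T_m\Leb)(v)\ =\ \frac1L\int_{x_1}^{\sqrt Bx_1}\frac{\cos x}x\,dx-\frac1L\int_{x_2}^{\sqrt Bx_2}\frac{\cos x}x\,dx\ =\ \frac12+O(B^{-m_0}). \qedhere \]
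\end{proof}

\begin{lem}\label{lem:exp}
Let $J\geq1$, let $\alpha_j,\alpha_j'$ $(0\le j<J)$ be complex numbers with nonnegative real parts, and put
\[ b(t)\ =\ \sum_{j=0}^{J-1}\Re\big(e^{-t\alpha_j}-e^{-t\alpha_j'}\big)-\frac12. \]
Then for $T\ge1$, $M\ge0$ and $0<\gamma\le2$,
\[ \int_{-M}^{T+M}|b(e^r)|\,dr\ \ge\ c\gamma\exp\Big(-\frac{\pi(\pi+\gamma)(J+\frac12)}T\Big)-\frac{CJ}\gamma e^{-M}. \]
\end{lem}

\begin{proof}
Consider the rational function
\[ R(\zeta)\ =\ \zeta\prod_{j=0}^{J-1}\frac{(1+\zeta\alpha_j)(1+\zeta\overline{\alpha_j})}{(1+\zeta\alpha_j')(1+\zeta\overline{\alpha_j'})}. \]
It has real coefficients and degree at most $2J+1$. It is positive on the positive axis and, away from its poles, nonpositive on the negative axis. It has no zeros or poles in $\Re\zeta>0$, where termwise integration gives
\[ \frac{\zeta R'(\zeta)}{R(\zeta)}\ =\ -\frac2\zeta\int_0^\infty e^{-t/\zeta}\,b(t)\,dt. \]
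Put $\theta=(\pi-\gamma)/2$, so that $\cos\theta\ge\gamma/\pi$. For $\Re y=s$ and $|\Im y|\le\theta$,
\[ \Big|\frac d{dy}\log R(e^y)\Big|\ \le\ \eta(s)\ :=\ 2\int_\R e^{r-s}\exp(-e^{r-s}\cos\theta)\,|b(e^r)|\,dr. \]
Let $\mathcal I=\int_0^T\eta(s)\,ds$. For $r\notin[-M,T+M]$ we use $|b|\le3J$ and $xe^{-x\cos\theta}\le\min(x,2/(x\cos^2\theta))$. This gives
\[ \mathcal I\ \le\ \frac C\gamma\int_{-M}^{T+M}|b(e^r)|\,dr+\frac{CJ}{\gamma^2}e^{-M}. \]
It therefore suffices to prove
\begin{equation}\label{eq:I}
6\,\mathcal I\ \ge\ \exp\big(-\pi(\pi-\theta)(2J+1)/T\big).
\end{equation}

We may assume $\mathcal I\le1/3$. Choose $s_0\in[0,T]$ with $\eta(s_0)\le\mathcal I$, and put $f=1-R/R(e^{s_0})$. Along the path from $s_0$ to $s_0+i\theta$ to $s+i\theta$, with $0\le s\le T$, the function $\log R(e^y)$ changes by at most $3\mathcal I$. So
\begin{equation}\label{eq:fsmall}
|f(e^{s+i\theta})|\ \le\ 6\,\mathcal I\qquad(0\le s\le T).
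\end{equation}
On the other hand, $|f|\ge1$ on $(-\infty,0]$. List the zeros of $f$ with multiplicity as $\zeta_1,\dots,\zeta_d$, where $d\le2J+1$. Their arguments $\theta_k$ lie in $(-\pi,\pi)$, and $\sum\theta_k=0$ by conjugation symmetry. Using principal square roots, set
\[ \mathcal B(z)\ =\ \prod_{k=1}^d\frac{z-\sqrt{\zeta_k}}{z+\overline{\sqrt{\zeta_k}}}. \]
The rational function $\mathcal B(z)/f(z^2)$ has no poles in $\Re z>0$, and its modulus is at most $1$ on the imaginary axis, hence also at infinity. By the maximum principle, $|\mathcal B(z)|\le|f(z^2)|$ for $\Re z>0$.

The series for the logarithm and the substitution $x\mapsto1/x$ give
\[ \int_0^\infty\log\Big|\frac{1+xe^{iu}}{1+xe^{iu'}}\Big|\,\frac{dx}x\ =\ \frac{u'^2-u^2}2\qquad(|u|,|u'|\le\pi). \]
We apply this to each factor, with $u=(\theta+\theta_k)/2$, $u'=\pi-|\theta-\theta_k|/2$ and $ds=2\,dx/x$:
\[ \int_\R\log\frac1{|\mathcal B(e^{(s+i\theta)/2})|}\,ds\ =\ \sum_{k=1}^d\big(\pi^2-\pi|\theta-\theta_k|-\theta\theta_k\big)\ \le\ \pi(\pi-\theta)\,d. \]
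The integrand is nonnegative, and by \eqref{eq:fsmall} it is at least $\log(1/(6\mathcal I))$ on $[0,T]$. This proves \eqref{eq:I}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:walk}]
We may assume that $\Prob(X\neq0)>0$, since otherwise all the distances equal $1$.

\emph{Step 1: a Poisson number of summands.} Let $Y_s$ be the sum of $\Pi_s$ independent copies of $X$, where $\Pi_s$ is Poisson with mean $e^s$. We have $\int_0^\infty\Prob(\Pi_s=n)\,ds\le1/\max(n,1)$ and $\Prob(\Pi_s>N)\le e^s/N$. Each of the distances $d=\dtv,\dk$ is convex under mixtures and at most $1$. Hence
\[ \int_0^{\log N}d(Y_s)\,ds\ \le\ 2+\sum_{n=1}^N\frac{d(S_n)}n. \]
Let $\bar\varepsilon$ be any number larger than the left side of \eqref{eq:walk}. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:epsbar}
\liminf_{t\to\infty}\frac1t\int_0^t\varepsilon(Y_s)\,ds\ <\ \bar\varepsilon.
\end{equation}

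\emph{Step 2: the size of $Y_s$.} Put $h(x)=\E\min(1,X^2/x^2)$. This function is positive, continuous and nonincreasing. Since $\gamma\le2$, it satisfies $h(x)\le x^{-\gamma+o(1)}$ as $x\to\infty$. For large $s$, let $x(s)$ be the largest solution of $h(x)=e^{-s}$. Then $x(s)$ is increasing and
\begin{equation}\label{eq:growth}
\limsup_{s\to\infty}\frac{\log x(s)}s\ \le\ \frac1\gamma.
\end{equation}
With $C_1=2\sqrt B/(\sqrt B-1)$, we claim that for all $x>0$,
\begin{equation}\label{eq:range}
\Prob(|Y_s|\le x)\le C(e^sh(x))^{-1/2},\qquad \Prob(|Y_s|>C_1x)\le2\big(e^sh(x)+\dk(Y_s)\big).
\end{equation}
The first bound is Theorem \ref{thm:conc}. For the second we may assume that $e^sh(x)+\dk(Y_s)<1/2$. Let $\mu=e^s\E[X1_{|X|\le x}]$. Truncation at $x$ and Chebyshev's inequality give $\Prob(|Y_s-\mu|>x)\le e^sh(x)$. So $|Y_s|$ lies in $[|\mu|-x,|\mu|+x]$ with probability greater than $1/2+\dk(Y_s)$. An interval $[y,\sqrt By]$ with $y>0$ cannot have so large a probability. Hence $|\mu|+x>\sqrt B(|\mu|-x)$, that is, $|\mu|+x<C_1x$. The second bound follows.

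\emph{Step 3: a good block of times.} Let $M\ge2$ be a parameter, on which the constants will not depend, and put $T=M/\gamma$. Divide a half line of large $s$ into consecutive blocks of length $T+6M$. For the $i$th block, let $\varepsilon_i$ be the mean of $\varepsilon(Y_s)$, and let $\ell_i$ be the increase of $\log x(s)$ divided by $T+6M$. Averaging over $i$ and using \eqref{eq:epsbar} and \eqref{eq:growth}, we find a block with $\ell_i+\varepsilon_i/\bar\varepsilon\le1/\gamma+2$. Both terms are nonnegative, so
\begin{equation}\label{eq:block}
\ell_i\le1/\gamma+2,\qquad\varepsilon_i\le5\bar\varepsilon/\gamma.
\end{equation}
Write this block as $[s_1-3M,s_1+T+3M]$, and let $x_-$ and $x_+$ be the values of $x(s)$ at its two ends. By \eqref{eq:range}, for $s\in[s_1-M,s_1+T+M]$,
\begin{equation}\label{eq:inrange}
\Prob\big(|Y_s|\notin[x_-,C_1x_+]\big)\ \le\ Ce^{-M}+2\varepsilon(Y_s).
\end{equation}

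\emph{Step 4: comparing the two lemmas.} Put
\[ m_0=\lceil2M/L\rceil,\qquad J=2m_0+\lfloor\log_B(C_1x_+/x_-)\rfloor+1,\qquad\lambda_0=B^{m_0-J}/x_-. \]
Multiplication by $\lambda_0$ maps $[x_-,C_1x_+]$ into $[B^{m_0-J},B^{-m_0})$. By \eqref{eq:block},
\begin{equation}\label{eq:J}
\frac{J+\frac12}T\ \le\ \frac{(1/\gamma+2)(1+6\gamma)}L+C\gamma\ \le\ \frac1{\gamma L}+C.
\end{equation}
Let $\psi(\lambda)=1-\E e^{i\lambda X}$. Then $\Re\psi\ge0$ and $\E\cos(\lambda Y_s)=\Re\exp(-e^s\psi(\lambda))$. So for each $v\in[0,1]$ the function
\[ b_v(e^r)\ =\ \sum_{j=0}^{J-1}\E\,\phi\big(B^{j+v}\lambda_0Y_{s_1+r}\big)-\frac12 \]
has the form required by Lemma \ref{lem:exp}. That lemma and \eqref{eq:J} give the first inequality below. Lemma \ref{lem:cos}, \eqref{eq:inrange} and \eqref{eq:block} give the second:
\[ c\gamma e^{-\pi^2/(\gamma L)}-\frac{CJ}\gamma e^{-M}\ \le\ \int_0^1\!\int_{-M}^{T+M}|b_v(e^r)|\,dr\,dv\ \le\ CJT\Big(\frac{\bar\varepsilon}\gamma+e^{-M}\Big). \]
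Since $T=M/\gamma$ and $J\le CM/\gamma^2$, it follows that
\[ c\gamma^4e^{-\pi^2/(\gamma L)}\ \le\ M^2\bar\varepsilon/\gamma+M^2e^{-M}. \]
Take $M=C_2/\gamma$, where $C_2=C_2(B)\ge4$ is so large that the last term is at most half of the left side for all $\gamma\in(0,2]$. Then $\bar\varepsilon\ge c\gamma^7e^{-\pi^2/(\gamma L)}$, which proves \eqref{eq:walk}.

Since $\dk\le\dtv$, this also gives the lower bound in \eqref{eq:rate}. For the upper bound take $X=Z_\gamma$ with $\gamma\le1/2$. By \eqref{eq:chistable}, for every $n$,
\[ 2\,\dtv(S_n)\ =\ 2\,\dtv(Z_\gamma)\ \le\ \sqrt{\chi^2(Z_\gamma)}\ \le\ C\gamma^{-1/2}e^{-\pi^2/(\gamma L)}. \qedhere \]
\end{proof}

\end{document}
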